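# The Worst Case of Pruning for Categorical Time Series: A Jarník Theorem for Lattice Paths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Exact change-point algorithms owe their speed to pruning, which discards indices that can no longer be optimal. On some compositional signals, no index can be discarded. We ask whether a categorical signal on $D$ symbols can be equally bad. The question leads us to count the convex hull vertices of a monotone lattice path with $n$ steps in $\mathbb Z^D$. For $D=2$, Jarník's theorem gives the order $n^{2/3}$. We prove a polynomial saving in every dimension and show that its exponent is factorially small: the maximum is $n^{1-\Theta(1/(D+1)!)}$, with the saving exponent determined within a factor $3/2$. Consequently, functional pruning with penalty $\beta\le n$ keeps a fraction $O(\beta^{-1/(D+1)!})$ of the indices of every categorical signal, and the order of this exponent is optimal. With the BIC penalty, only $o(n)$ indices survive. This cannot be improved by a power of $n$, because we construct binary signals on which $n^{1-o(1)}$ indices survive.

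**Keywords:** change-point detection | categorical time series | functional pruning | lattice polytopes

## 1 | Introduction

Penalized segmentation of a signal of length $n$ is solved by dynamic programming in $O(n^2)$ operations (Jackson et al. 2005). In practice, most of this work is avoided by pruning candidate change-points (Killick, Fearnhead, and Eckley 2012; Maidstone et al. 2017). Truong and Runge (2024) developed this approach for compositional signals, whose samples lie in the probability simplex. They state an ideal functional pruning rule and approximate it by an inexpensive test called DuST.

In their work, categorical signals are the special case in which each sample is a corner of the simplex, and one quadratic worst-case bound covers both data types. Yet the known signals that defeat pruning rely on finely tuned real values (Runge, Truong, and Querné 2025), whereas the partial sums of a categorical signal are integer vectors. This raises a question: *how many indices can a sequence of symbols protect from pruning?*

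We give three results, none of which assumes a probabilistic model.

- We bound the number of convex hull vertices of a lattice path from above and below in every dimension. To our knowledge, no $o(n)$ bound was known for $D\ge3$.
- We deduce a pruning guarantee for all categorical signals and show that its exponent has the right order.
- We show that, at logarithmic penalties, binary signals can force DuST to take $n^{2-o(1)}$ operations.

Section 2 defines the problem and states the results. Section 3 discusses earlier work and connects the geometry to pruning. The longer proofs are in the appendices.

## 2 | A Model for Worst-Case Pruning

### 2.1 | Model

Fix $D\ge2$. Let $y_1,\dots,y_n$ belong to the simplex $\Delta^{D-1}$, and put $S_t=y_1+\dots+y_t$. The signal is *categorical* if each $y_t$ is one of the unit vectors $e_0,\dots,e_{D-1}$. We write $|\cdot|$ for the $\ell_1$ norm, so that $|S_t-S_u|=|t-u|$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $D$ and may change from line to line.

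With $0\log0=0$, the segment costs are
$$c(y_{a..b},p)=-(S_b-S_a)^\top\log p,\qquad c(y_{a..b})=\min_{p\in\Delta^{D-1}}c(y_{a..b},p).$$
For a penalty $\beta>0$, the optimal costs satisfy
$$V_0=0,\qquad V_t=\min_{0\le s<t}\,[V_s+c(y_{s..t})+\beta].\tag{1}$$
Let $\hat\tau_t$ be a minimizer in (1), and let $\kappa_t$ be the number of distinct values among $\hat\tau_1,\dots,\hat\tau_t$. Thus $\kappa_t=1$ when no change is detected in any prefix.

For $p$ with positive entries and $x\ge0$, define the *gain* $G_p(x)=|x|\,\mathrm{KL}(x/|x|\,\|\,p)$. It is convex and positively homogeneous, hence subadditive. It also obeys the chi-square bound
$$G_p(x)\le\sum_i\frac{(x_i-|x|p_i)^2}{|x|p_i}.\tag{2}$$
Since $c(y_{a..b},p)-c(y_{a..b})=G_p(S_b-S_a)$, the quantity $W_u(p):=V_u-c(y_{0..u},p)$ satisfies
$$W_0(p)=0,\qquad W_u(p)=\min_{a<u}\,[W_a(p)+\beta-G_p(S_u-S_a)].\tag{3}$$

### 2.2 | Surviving Indices

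**Definition 1.** An index $s<t$ *survives* at time $t$ if, for some $p\in\Delta^{D-1}$,
$$V_s+c(y_{s..t},p)\le V_u+c(y_{u..t},p)\quad\text{for all }0\le u\le t.\tag{4}$$
The set of survivors is denoted $\mathcal F_t$.

These are exactly the indices kept by the functional rule of Truong and Runge (2024, Proposition 1). The PELT and DuST tests are sufficient conditions for $s\notin\mathcal F_t$, so both algorithms keep all of $\mathcal F_t$. We use three immediate facts.

- Every minimizer $s$ in (1) survives: take for $p$ the mean of $y_{s..t}$.
- If $s\in\mathcal F_{t'}$ and $s<t\le t'$, then $s\in\mathcal F_t$.
- For $p$ with positive entries, (4) says that $s$ minimizes $W_u(p)$ over $0\le u\le t$.

**Remark 1.** For every $\beta$ and $n$, there is a compositional signal on which all indices survive. We adapt the idea of Runge, Truong, and Querné (2025, Proposition 2). Take $p=(e^{-\beta},1-e^{-\beta})$ and
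$$\sigma(s)=\max\{x\in[0,s]:G_p(x,s-x)\le\beta\}.$$
The function $\sigma$ is concave, with $\sigma(0)=0$, $\sigma(1)=1$ and $\sigma(s)\ge e^{-\beta}s$. Its increments are therefore non-increasing and lie in $[e^{-\beta},1]$. Use them as the first coordinates of the samples. Every prefix then has gain $\beta$, and every segment has gain at most $\beta$. By (3), $W_u(p)=0$ for all $u$.

**Definition 2.** Let $\Phi_D(n)$ be the largest number of vertices of $\operatorname{conv}\{S_0,\dots,S_t\}$ over all categorical signals of length $t\le n$.

### 2.3 | Theoretical Study

For the given $D$, define
$$\alpha_1=1,\qquad\alpha_{k+1}=(D-k+2)\alpha_k+\sum_{i<k}\alpha_i\quad(1\le k<D),\qquad\gamma_D=1/\alpha_D.\tag{5}$$
Our main result is proved in Appendices A and B.

**Theorem 1.** For all $n\ge1$,
$$c\,n^{1-2/(D+1)!}\le\Phi_D(n)\le C\,n^{1-\gamma_D},\qquad\text{and}\qquad\gamma_D>\frac{4}{3\,(D+1)!}.$$

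| $D$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Lower exponent | 2/3 | 11/12 | 59/60 | 359/360 |
| Upper exponent | 2/3 | 12/13 | 68/69 | 430/431 |

The upper bound gives the following guarantee, proved in Section 3.2.

**Theorem 2.** For every categorical signal, every $\beta>0$ and every $t\ge1$,
$$|\mathcal F_t|\le C\,t^{1-\gamma_D}\min(\kappa_t,\,1+t/\beta)^{\gamma_D}.$$

The surviving fraction thus tends to zero, uniformly over signals, as soon as $n$ and $\beta$ tend to infinity. This covers all the penalties that Truong and Runge (2024, Theorem 1) prove consistent. When no change is detected in any prefix, the saving is a power of $n$, whatever the penalty.

The next two results, proved in Appendices C and D, show the limits of this guarantee.

**Theorem 3.** If $C\le\beta\le cn$, there is a categorical signal of length $n$ with $\kappa_n=1$ and
$$|\mathcal F_n|\ge c\,\beta^{1-2/(D+1)!}.$$

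Taking $\beta$ proportional to $n$ shows that neither bound in Theorem 2 can hold with an exponent larger than $2/(D+1)!$ in place of $\gamma_D$. In particular, $\gamma_2=1/3$ is optimal.

**Theorem 4.** Fix $b,\varepsilon>0$ and let $\beta=b\log n$. For all large $n$, there is a binary signal of length $n$ with
$$\max_{t\le n}|\mathcal F_t|\ge n^{1-\varepsilon}\qquad\text{and}\qquad\sum_{t\le n}|\mathcal F_t|\ge n^{2-\varepsilon}.$$

A binary signal is also a signal on any larger alphabet. With the BIC penalty $\beta=(D-1)\log(n)/2$, the worst-case number of survivors is therefore both $o(n)$ and $n^{1-o(1)}$. Theorems 3 and 4 do not rely on ties: each survivor they construct satisfies (4) strictly for all $u\ne s$.

## 3 | Pruning for Large Categorical Signals

### 3.1 | Related Work on Convex Hulls

Pishchagina et al. (2023) show that the candidates for a single change in an exponential family lie on the convex hull of the partial sums. They obtain a polylogarithmic expected number of vertices for continuous i.i.d. data. Theorem 1 gives the worst-case size of this vertex set on categorical streams.

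Romano et al. (2026, Theorem 1) extend the hull criterion to multiple changes in univariate data. Proposition 1 below is a version of their criterion for the simplex, which also handles ties. It contains the observation of Fayyad and Irani (1992) that optimal entropy cuts do not fall inside a run of equal symbols.

The case $D=2$ of Theorem 1 is classical (Jarník 1926). Jo and Köppl (2026) recently obtained the same order $n^{2/3}$ for maximum-sum segments of binary arrays. In higher dimensions, Andrews (1963) bounds the number of vertices of a lattice polytope of volume $v>0$ by $Cv^{(D-1)/(D+1)}$. The hull of a path can have volume of order $n^D$, so this bound exceeds $n$ when $D\ge3$.

Our upper bound combines projections with the repeated-difference argument of Szemerédi's (1969) cube lemma. Our lower bound uses sums of short lattice vectors, as in Jarník's polygon and in primitive zonotopes (Deza, Manoussakis, and Onn 2018). We place these vectors in nested subspaces at widely separated scales, so that a short path visits many vertices.

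### 3.2 | A Block Pruning Rule

**Proposition 1.** If $s\in\mathcal F_t$, $s\ge1$ and $a=\hat\tau_s$, then $S_s$ is a vertex of $\operatorname{conv}\{S_a,\dots,S_t\}$.

*Proof.* Take $p$ as in (4) and let $q=(S_s-S_a)/(s-a)$. For $a\le u\le t$, put $F(u)=c(y_{a..u},q)+c(y_{u..t},p)$. By (4) and (1),
$$V_a+\beta+F(s)=V_s+c(y_{s..t},p)\le V_u+c(y_{u..t},p)\le V_a+\beta+F(u).$$
The value $F(s)$ is finite, by (4) with $u=t$. Hence $F(u)\ge F(s)$, and equality requires both $u>a$ and $S_u-S_a=(u-a)q$.

Suppose that $S_s$ is a convex combination, with positive weights, of other points $S_u$. A coordinate that vanishes in $S_s-S_a$ also vanishes in each of these $S_u-S_a$. The same holds for $S_t-S_s$ and $S_t-S_u$. So the values $F(u)$ are finite and affine in $S_u$. They average to $F(s)$, and therefore all equal $F(s)$.

One of these indices satisfies $u<s$. For it,
$$0=F(u)-F(s)=(s-u)\,\mathrm{KL}(q\|p).$$
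Thus $p=q$ and $F(a)=F(s)$, which is impossible. □

*Proof of Theorem 2.* Partition $\{0,\dots,t-1\}$ into $k$ intervals, called blocks, so that the block of each $s\ge1$ starts at or after $\hat\tau_s$. By Proposition 1, each survivor is a hull vertex of its own block; this is also true of index 0. If the block sizes are $t_1,\dots,t_k$, then Theorem 1 and concavity give
$$|\mathcal F_t|\le C\sum_it_i^{1-\gamma_D}\le Ck^{\gamma_D}t^{1-\gamma_D}.\tag{6}$$
One such partition starts a block at each value of $\hat\tau$, and has $k=\kappa_t$.

Another consists of the level sets of $\lfloor V_u/\beta\rfloor$. These are intervals because $V$ is non-decreasing. They have the required property because $V_s\ge V_{\hat\tau_s}+\beta$. Since $V_t\le\beta+t\log D$, we get $k\le2+t\log(D)/\beta$. □

The second partition gives a rule that needs no non-convex optimization.

**Proposition 2.** For $1\le\beta\le\sqrt n$, the following procedure solves (1) in $O(n^2\beta^{-\gamma_D})$ operations on every categorical signal. Start a new block when $\lfloor V_u/\beta\rfloor$ increases or the current block holds $\lceil\beta\rceil$ indices. When a block is complete, discard those of its indices that are not vertices of its hull.

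*Proof.* Exactness follows from Proposition 1. There are $O(n/\beta)$ blocks, so the count in (6) leaves $O(n\beta^{-\gamma_D}+\beta)$ candidates at each time. Each vertex test is a linear program in fixed dimension with $O(\beta)$ constraints, which takes linear time (Megiddo 1984). The total is $O(n^2\beta^{-\gamma_D}+n\beta)$, and the first term dominates. □

## 4 | Conclusion

Categorical and compositional signals have different worst cases for pruning. With a diverging penalty, a finite alphabet forces almost all indices to be discarded. The exponent of this guarantee is of order $1/(D+1)!$, and at the BIC penalty the saving can be smaller than any power of $n$. The much larger savings seen in simulations must therefore come from the distribution of the data.

We have not determined the exact exponent of $\Phi_D$ for $D\ge3$. The precise number of survivors at intermediate penalties also remains open.

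## Appendix A: Proof of the Upper Bound in Theorem 1

Consider a signal of length at most $n$ whose hull has $N$ vertices. Put $r=2n/N\ge1$. It suffices to show that $n\le Cr^{\alpha_D}$.

We construct sets of indices $X_j$ and linearly independent integer vectors $w_1,\dots,w_j$ such that:

1. $|X_j|\ge cnr^{-\alpha_{j+1}}$, and $|w_i|\le Cr^{\alpha_i}$ for $i\le j$.
2. Each $x\in X_j$ has a linear form $\ell_x$ that vanishes on $w_1,\dots,w_j$ and satisfies $\ell_x(S_x)>\ell_x(S_u)$ for all $u\in X_j\setminus\{x\}$.

For $X_0$, take the indices of the vertices. If $|X_j|\le3$ at some stage, then $n\le Cr^{\alpha_{j+1}}\le Cr^{\alpha_D}$ and we are done. This happens by stage $D-1$, because the available forms are then proportional and so $|X_{D-1}|\le2$. Assume therefore that $j\le D-2$ and $|X_j|\ge4$.

**A frequent difference.** Write $x^+$ for the successor of $x$ in $X_j$. At least $|X_j|/2$ of the gaps $x^+-x$ are at most $4n/|X_j|$. Choose $\rho=Cr^{\alpha_{j+1}}$ larger than this bound and than all the $|w_i|$.

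We count the cosets of $\operatorname{span}(w_1,\dots,w_j)$ that contain an integer vector $v$ with $|v|\le\rho$. Such a coset contains the distinct points $v+\sum_ik_iw_i$, for integers $0\le k_i\le\rho/|w_i|$. There are at least $\prod_i(\rho/|w_i|)$ of them, all of norm at most $D\rho$. The number of cosets is thus at most
$$C\rho^{D-j}\prod_{i\le j}|w_i|.$$
Select the coset containing the most short differences $S_{x^+}-S_x$, counted with multiplicity. Let $w_{j+1}$ be one of these differences, and let $X_{j+1}$ consist of the corresponding indices $x$. Property 1 follows from (5).

**Projection along this difference.** Fix $x\in X_{j+1}$. By Property 2,
$$\ell_x(w_{j+1})<0<\ell_{x^+}(w_{j+1}).$$
In particular, $w_{j+1}$ is independent of the earlier vectors. For $u\in X_{j+1}\setminus\{x\}$, we have $\ell_x(S_x-S_u)>0$. The differences at $x$ and $u$ lie in the same coset, so also
$$\ell_{x^+}(S_x-S_u)=\ell_{x^+}(S_{x^+}-S_{u^+})>0.$$
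A positive combination of $\ell_x$ and $\ell_{x^+}$ that vanishes on $w_{j+1}$ gives Property 2 at stage $j+1$. This completes the induction.

**Size of the exponent.** Let $m_k=D-k+2$ and $\sigma_k=\sum_{i<k}\alpha_i/\alpha_k$. Then $\sigma_1=0$ and $\sigma_{k+1}=(1+\sigma_k)/(m_k+\sigma_k)$. Since $(m+1)/(m^2+1)\le1/(m-1)$, induction gives $\sigma_k\le1/m_k$. Therefore
$$\alpha_D=\prod_{k<D}(m_k+\sigma_k)<\frac{(D+1)!}{2}\prod_{m\ge3}\frac{m^2}{m^2-1}=\frac34(D+1)!.\qquad\square$$

## Appendix B: Proof of the Lower Bound in Theorem 1

We prove a stronger statement, whose quadratic margin is needed in Appendix C. Write $\mathbf 1=e_0+\dots+e_{D-1}$.

**Lemma B1.** For all large $n$, there is a categorical signal of length at most $n$ with at least $cn^{1-2/(D+1)!}$ marked indices, with the following property. Each marked index $s$ has a linear form $\ell$ with $\ell(e_0)=-1$, $\ell(e_i)\in[1,3]$ for $i\ge1$, $\ell(\mathbf 1)\ge1$, and
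$$\ell(S_s-S_u)\ge c\,(s-u)^2/n\quad\text{for all }u.\tag{B1}$$

By (B1), all marked indices are hull vertices, so the lemma implies the lower bound.

### B.1 | The Linear Forms

Draw independent uniform variables $\xi_k\in[2(D-k),2(D-k)+1]$ for $1\le k<D$, and put $\xi_D=0$. The form
$$\ell_\xi(x)=-x_0+\sum_{i=1}^{D-1}(\xi_i-\xi_{i+1})x_i$$
takes the required values on the $e_i$ and on $\mathbf 1$.

For $v=(v_0,\dots,v_k)\in\mathbb Z^{k+1}$, define $\bar v\in\mathbb Z^D$ by $\bar v_0=v_0$ and $\bar v_i=v_1+\dots+v_{\min(i,k)}$ for $i\ge1$. Then
$$\ell_\xi(\bar v)=-v_0+\xi_1v_1+\dots+\xi_kv_k.\tag{B2}$$
For scales $R_k\ge1$ to be chosen below, consider the lattices of determinant one
$$\Lambda_k(\xi)=\{(R_k^k\,\ell_\xi(\bar v),\,v_1/R_k,\dots,v_k/R_k):v\in\mathbb Z^{k+1}\}.$$

For $0<h<1$, the probability that $\Lambda_k$ has a nonzero point in $[-h,h]\times[-H,H]^k$ is at most $2h(3H)^k$. Indeed, such a point has $(v_1,\dots,v_k)\ne0$. There are at most $(3HR_k)^k$ choices of this vector, and for each of them $\sum_i\xi_iv_i$ is uniform modulo one.

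We can thus choose a small $\delta$, then $B=D\delta^{-D}$, then a small $\eta$, all depending only on $D$, so that the following holds with probability at least $1/2$. For every $k$, the lattice $\Lambda_k$ has no nonzero point in
$$[-\delta,\delta]^{k+1}\ \cup\ \big([-\eta,\eta]\times[-3B,3B]^k\big).$$
Call such a vector $\xi$ *good*.

By Minkowski's second theorem, the successive minima of a lattice of determinant one, in the supremum norm, have product at most one (Cassels 1959). For good $\xi$, the lattice $\Lambda_k$ therefore has $k+1$ independent vectors of supremum norm at most $\delta^{-k}$. Hence it meets every cube of half-width $B$. The cube centred at $(-2B,2B,\dots,2B)$ gives a vector $v$ with
$$v_1,\dots,v_k\in[BR_k,3BR_k],\qquad-3BR_k^{-k}\le\ell_\xi(\bar v)<0.\tag{B3}$$

### B.2 | The Vertices

Define
$$Z_k=\{\bar v:\ v\in\mathbb Z^{k+1},\ v_0\in[BR_k,6D^2BR_k],\ v_1,\dots,v_k\in[BR_k,3BR_k]\}.$$
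By (B2), the vector in (B3) belongs to $Z_k$. Every coordinate of every $g\in Z_k$ lies in $[R_k,CR_k]$. Hence $\sum_{g\in Z_k}|g|\le C_0R_k^{k+2}$ for a constant $C_0\ge1$. Set
$$R_{D-1}=r,\qquad R_{k-1}=2DC_0\,R_k^{k+2}\quad(k=D-1,\dots,1),$$
with the real number $r\ge1$ chosen so that $R_0=n$. Then $n\asymp r^{(D+1)!/2}$, and
$$\sum_{l>k}\sum_{g\in Z_l}|g|\le R_k/2\qquad(0\le k<D).\tag{B4}$$

Call $(\xi_1,\dots,\xi_k)$ *rich* if, given these values, $\xi$ is good with probability at least $2^{-k-1}$. The empty tuple is rich, and a rich tuple of full length is good. For a rich tuple of length $k-1$, the values of $\xi_k$ giving a rich extension have measure at least $2^{-k-1}$. Among them, select at least $cR_k^{k+1}$ values at mutual distance at least $4R_k^{-k-1}$.

Doing this recursively gives a finite set $\Xi$ of good vectors. The product of the branching numbers telescopes:
$$|\Xi|\ge c\prod_{k=1}^{D-1}R_k^{k+1}\ge c\prod_{k=1}^{D-1}\frac{R_{k-1}}{R_k}=\frac{cn}{r}\ge c\,n^{1-2/(D+1)!}.$$
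To each $\xi\in\Xi$, associate the point
$$z(\xi)=\sum_k\ \sum_{g\in Z_k:\ \ell_\xi(g)>0}g.$$

**These points increase along the lexicographic order.** Suppose that $\xi$ and $\xi'$ first differ at $k$, with $\xi_k<\xi'_k$. By (B2), their forms agree on $Z_l$ for $l<k$, and $\ell_{\xi'}\ge\ell_\xi+4BR_k^{-k}$ on $Z_k$. In passing from $\xi$ to $\xi'$, no vector of $Z_k$ leaves the sum, and the vector in (B3) enters it. This adds at least $R_k$ to every coordinate. By (B4), the later levels remove at most $R_k/2$. So all coordinates of $z(\xi')-z(\xi)$ are positive.

**These points have a quadratic margin.** Take any $\xi,\xi'\in\Xi$. Let $m_k$ be the number of vectors of $Z_k$ that appear in exactly one of the two sums. Each such $g$ contributes $|\ell_\xi(g)|$ to $\ell_\xi(z(\xi)-z(\xi'))$.

The points of $\Lambda_k(\xi)$ are $\delta$-separated. Thus at most $C(1+h)$ vectors $g\in Z_k$ have $R_k^k|\ell_\xi(g)|\le h$, and none does when $h\le\eta$. The $i$th smallest value of $|\ell_\xi|$ on $Z_k$ is therefore at least $ciR_k^{-k}$. Using $R_k^{k+2}\le n$, we obtain
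$$\ell_\xi(z(\xi)-z(\xi'))\ge c\sum_km_k^2R_k^{-k}\ge\frac cn\sum_k(m_kR_k)^2\ge\frac cn|z(\xi)-z(\xi')|^2.\tag{B5}$$

### B.3 | The Signal

Visit the points $z(\xi)$ in lexicographic order, marking each one and translating the first to the origin. Between consecutive points, take all the steps $e_0$ first and the other steps afterwards. By (B4), the path has length at most $n/2$.

Every point $x$ of the path is obtained from a marked point $z'$ either by adding steps $e_0$ or by subtracting steps $e_i$ with $i\ge1$. In both cases, for every $\xi$,
$$\ell_\xi(z'-x)\ge|z'-x|\ge|z'-x|^2/n.$$
Adding this to (B5) and using the triangle inequality proves (B1). □

## Appendix C: Proof of Theorem 3

Let $L=\lfloor\beta/(2\log D)\rfloor$. By the hypothesis, we may assume that $L$ is large and $L/n$ is small. Take the signal $w$ of Lemma B1, with $L$ in place of $n$. Precede it by the last $m$ symbols of the periodic sequence
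$$\dots,0,1,\dots,D-1,\,0,1,\dots,D-1,$$
where $m$ makes the total length $n$.

**No change is detected.** Let $\pi=\mathbf 1/D$. Then $G_\pi(\mathbf 1)=0$ and $G_\pi(e_i)=\log D$. By subadditivity, a segmentation of a prefix with $K\ge1$ changes has total gain at most
$$(L+(K+1)D)\log D<K\beta.$$
A single segment is therefore strictly better. So $\kappa_n=1$, and $W_u(p)=\beta-G_p(S_u)$ for $u\ge1$.

**Choice of the parameter.** Let $s\in[m,n)$ be the position of a marked index, with form $\ell$, and let $q=S_s/s$. We have $|q-\pi|\le CL/n$. Hence all the $q_i$, as well as $\ell(q)$, are at least $1/(2D)$.

The function $\theta\mapsto\sum_iq_ie^{-\theta\ell(e_i)}$ equals one at zero, where its derivative is $-\ell(q)$. Its second derivative is bounded by a constant on $[0,1]$, and it tends to infinity because $\ell(e_0)<0$. It therefore equals one again at some $\theta\ge c$. Put $p_i=q_ie^{-\theta\ell(e_i)}$. Then $G_p=G_q+\theta\ell$ and $G_q(S_s)=0$.

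**Comparison with other indices.** First, $W_s(p)=\beta-\theta s\ell(q)<0=W_0(p)$ when $\beta/n$ is small. For $u\ge1$,
$$W_u(p)-W_s(p)=\theta\ell(S_s-S_u)-G_q(S_u).\tag{C1}$$
By (2), $G_q(S_u)\le2D|S_u-uq|^2/u$. Also, $\ell(S_m-S_u)\ge(m-u)/D$ for $u\le m$, because $\ell(\mathbf 1)\ge1$ and a proper suffix of a period contains no symbol 0.

- If $u\ge m-L$, this inequality and (B1) give $\ell(S_s-S_u)\ge c(s-u)^2/L$. Since $|S_u-uq|\le2|s-u|$, we have $G_q(S_u)\le C(s-u)^2/n$.
- If $1\le u<m-L$, then $\ell(S_s-S_u)\ge L/D$. Since $|S_u-uq|\le2D+CuL/n$, we have $G_q(S_u)\le C+CL^2/n$.

In both cases, (C1) is positive for $u\ne s$. So every marked index below $n$ survives. □

## Appendix D: Proof of Theorem 4

We build blocks with identical symbol counts whose optimal costs increase by tiny amounts. Assume $\varepsilon<1$, and fix an integer $j\ge3$ with $4b/j<\varepsilon$. In this appendix, constants may depend on $b$ and $j$. We identify a binary distribution with its probability of the symbol 1.

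Let $E(x,k)=(x+k)\log(x+k)-x\log x-k\log k$ be the cost of a segment with $x$ zeros and $k$ ones. Put
$$\psi(x)=E(x,1),\qquad\chi(x)=2\beta+\psi(x)-E(x,j+1).$$
The function $\chi$ is decreasing, with $\chi(x)=2\beta-j\log x+O(1)$ and $\chi'(x)=-j/x+O(x^{-2})$. Let $K$ be the integer part of its root, so that $K\asymp n^{2b/j}$.

The *motif* of size $x$ is the word
$$0^{\lfloor x/2\rfloor}\,1\,0^{\lceil x/2\rceil}\,1^j.$$
Its first $x+1$ symbols form its *head*, and its last $j$ symbols form its *burst*. All sizes will be $K+O(1)$.

### D.1 | Tuning the Costs

For a multiset of $m$ motifs with sizes $x_l$ and mean size $\bar x$, define the excess
$$X=2\beta m+\sum_l\psi(x_l)-mE(\bar x,j+1)=m\big(\chi(\bar x)+O(K^{-2})\big).$$
Fix an integer $M\ge3$ with $K^{-M}=o(n^{-11})$. Let $Q=\lceil C_1K\rceil$, where $C_1$ is a large constant. Take $Q$ motifs of each size $K-M,\dots,K+M$, and $Q$ further motifs of size $K-4M-4$.

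Raise the sizes of these further motifs to $K+4M+4$, one unit of one motif at a time. The mean moves from $K-2$ to $K+2$, so $X$ changes sign. Each step changes $X$ by at most $2(j+2)/K$. Stop when $|X|\le2(j+2)/K$. From now on, $m$ and $\bar x$ are fixed.

For $2\le k\le M$, consider the move that adds $(-1)^i\binom ki$ to the multiplicity of size $K+i$ for all $0\le i\le k$, and the opposite move. Both preserve $m$ and $\bar x$. They change $X$ by plus or minus the $k$th finite difference of $\psi$ at $K$. Since $\psi'(x)=\log(1+1/x)$, this difference has magnitude $(1+o(1))(k-1)!\,K^{-k}$.

Using the orders $2,\dots,M$ greedily, we can bring $X$ within $O(K^{-M})$ of any target in $[0,1/K]$. This takes $O(K)$ moves, with a constant independent of $C_1$. All multiplicities stay positive if $C_1$ is large enough.

We obtain multisets with excesses
$$X_i=in^{-10}+o(n^{-11}),\qquad1\le i\le n,$$
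where the error is uniform in $i$. These excesses are positive and strictly increasing. All the multisets have the same total length $L\asymp K^2$ and the same frequency of ones, $p=(j+1)/(\bar x+j+1)$.

### D.2 | Ordering the Motifs

Let $\varphi(x)$ be $2\beta$ minus the gains, relative to $p$, of the head and the burst:
$$\varphi(x)=2\beta+\psi(x)+x\log(1-p)+(j+1)\log p.$$
Its sum over the $i$th multiset is $X_i$. On the range of sizes used, $\varphi'=-j/K+O(K^{-2})$. These two facts give
$$\varphi(x)=-j(x-\bar x)/K+O(K^{-2}).\tag{D1}$$
In each multiset, the largest value of $\varphi$ is thus at least $c/K$, the smallest is at most $-c/K$, and $\eta:=\max|\varphi|=O(1/K)$.

Order each multiset as follows, starting with a motif of largest $\varphi$. If the running sum of $\varphi$ is below $2\eta$ and a positive value remains, use a positive value. Otherwise, use the remaining non-positive value closest to zero. Such a value exists unless the multiset is exhausted, because $X_i<2\eta$.

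The running sum never exceeds $3\eta$. It stays above $c/K$ up to and including the last positive value. It then decreases to $X_i>0$, with the most negative value used last. So all proper nonempty partial sums lie in $[c/K,C/K]$.

Call the resulting words *blocks*. Concatenate the first $N=\lfloor n/L\rfloor$ of them, and pad the signal arbitrarily to length $n$. Only indices up to $NL$ are used below.

At a motif boundary $u$, let $P_u$ be the sum of $\varphi$ over all earlier motifs. Then $0\le P_u\le C/K$, and $P_u\ge c/K$ unless $u$ is a block boundary.

Let $d_u$ be the number of ones up to $u$, minus $pu$. A motif changes $d$ by $-p(x-\bar x)$. By (D1), the partial sums of $x-\bar x$ within a block are $O(1)$. Hence $d_u=0$ at block boundaries, $d_u=O(1/K)$ at motif boundaries, and $d_u=O(1)$ everywhere.

### D.3 | The Optimal Costs

Call $u$ a *run boundary* if $u\in\{0,NL\}$ or $y_u\ne y_{u+1}$. By Proposition 1, every survivor is a run boundary, since otherwise $S_u$ is the midpoint of $S_{u-1}$ and $S_{u+1}$. In particular, every optimal last change is a run boundary.

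Write $G(a,u)=G_p(S_u-S_a)$. A head has gain $j-\log(j+1)+o(1)$. By (D1), a burst has gain $j\log(1/p)=2\beta-O(1)$. Define a potential $U$ on the run boundaries:

- $U_u=P_u$ at a motif boundary;
- $U_u=P_a+\beta-G(a,u)$ at the start of a burst, where $a$ is the preceding motif boundary;
- $U_u=\beta/2$ on either side of the isolated one in a head.

We claim that, for all run boundaries $a<u$,
$$U_u\le U_a+\beta-G(a,u).\tag{D2}$$
Equality holds if $(a,u]$ is a head or a burst. If it is an isolated one, (D2) holds because $\log(1/p)<\beta$.

Any other such segment has length at least $K/3$, so (2) gives
$$G(a,u)\le\frac{(d_u-d_a)^2}{(u-a)p(1-p)}=O(1).$$
Moreover, $U_u-U_a\le\beta/2+O(1)$, which proves (D2), unless $a$ is a motif boundary and $u$ starts a burst.

In this last case, the segment contains at least two heads. Then $(u-a)p\ge2(j+1)-o(1)$ and $|d_u-d_a|=j+o(1)$, so $G(a,u)\le j/2+o(1)$. On the other hand, $U_u-U_a=\beta-j+\log(j+1)+o(1)$. The claim follows because $\log(j+1)<j/2$ for $j\ge3$.

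By (3), (D2) and induction, $W_u(p)\ge U_u$ at all run boundaries. Cutting the signal into heads and bursts shows that $W_u(p)=P_u$ at motif boundaries.

### D.4 | The Survivors

For $1\le i<N$, choose $p'$ with
$$\mathrm{KL}(p\|p')=\omega:=\frac{X_i+X_{i+1}}{2L}=O(n^{-9}).$$
Pinsker's inequality gives $|p-p'|=O(n^{-4})$. Therefore
$$W_u(p')=W_u(p)-u\omega-d_u\log\frac{p(1-p')}{p'(1-p)}=W_u(p)+O(n^{-3}).$$
A minimizer of $W_u(p')$ over $0\le u\le NL$ is either $NL$ or a survivor, so it is a run boundary. At run boundaries other than block boundaries,
$$W_u(p')\ge c/K-O(n^{-3})>0=W_0(p').$$
At block boundaries, we have exactly
$$W_{kL}(p')=\sum_{l\le k}\Big(X_l-\frac{X_i+X_{i+1}}2\Big),$$
which has its unique minimum at $k=i$.

Hence $iL\in\mathcal F_t$ for all $iL<t\le NL$. It follows that $|\mathcal F_{NL}|\ge N-1$ and $\sum_t|\mathcal F_t|\ge LN(N-1)/2$. Since $L\asymp n^{4b/j}=o(n^\varepsilon)$, both bounds of the theorem hold for large $n$. □
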